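# k-TETS AND DISTRIBUTION RECOVERY FOR MODELS OF SEQUENCE MUTATION WITH HIDDEN CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the nonsingular general Markov model, the marginal distributions of three taxa at a time determine the joint distribution of all taxa. We ask what replaces the number three when sites carry hidden classes, for all nonsingular parameters rather than generic ones. For $r$-class mixtures on a fixed binary tree, with positive nonsingular parameters, $6r-3$ taxa at a time suffice. When there are at least four bases, no smaller number does. If the classes may have different trees, or the matrices may have zero entries, $30r-26$ suffice. When the class may change along the tree, the answer is exponential. With $\lambda$ states at internal vertices, $\kappa$ states at leaves, and matrices of full rank on a fixed binary tree, it is exactly $3\cdot2^{\lambda-\kappa}$. None of these numbers depends on the size of the tree.

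## 1. Introduction

Many methods of phylogenetic inference examine only a few sequences at a time. Such a method sees the joint distribution of bases at $n$ taxa only through its marginals on sets of $k$ taxa, or *$k$-tets*. It is natural to ask when this restriction loses nothing.

Allman and Rhodes [AR04] illustrate the difficulty with the $2\times2\times2\times2\times2$ array
$$C(i_1,\dots,i_5)=(-1)^{i_1+\cdots+i_5}.$$
Adding a multiple of $C$ to a 5-taxon distribution changes none of its quartet marginals. So either the new array leaves the model, or quartets fail to separate two distributions in the model. Their paper studies the first alternative. They note that Chang's theorem [Cha96] excludes the second for the general Markov model, but that it need not be excluded once rates vary or sites interact.

We take up this second alternative. *For a model with hidden classes of sites, how many taxa must be compared at once to determine the joint distribution?*

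It is not clear beforehand that any number independent of $n$ will do. Chang recovers the distribution by first recovering the parameters, and for mixtures this can be impossible even from the full distribution [MS07]. A nonsingularity assumption is also indispensable, as a parity example in Section 7 shows.

For mixtures of $r$ general Markov models on a fixed tree, with positive nonsingular parameters and at least four bases, the answer is exactly
$$6r-3$$
(Corollary 9 and Theorem 12). Thus two classes of DNA sites require nine taxa at a time, and nine always suffice. The upper bound holds for any number of bases. At the cost of a constant factor it extends to arbitrary nonsingular classes, each on its own unknown tree.

In covarion models [TS98] a site may change its class as it evolves. These belong to the $(\lambda,\kappa)$-state model of [AR06], which has $\lambda$ states at internal vertices and $\kappa$ at leaves. For this larger model, with nonsingular parameters on a fixed tree, the answer is exactly
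$$3\cdot 2^{\lambda-\kappa}$$
(Theorem 14). Both formulas reduce to Chang's three when there are no hidden classes. The examples proving them sharp have arbitrarily short edges, but they use general Markov matrices. We do not claim sharpness for submodels such as pure rate variation or the standard covarion model.

Earlier work on these models largely concerns identifiability of parameters, either generically [AR06, RS12] or for suitable mixtures on large trees [MR12]. We have not found the present question there. Its closest relative is the disentangling number, the number of taxa at a time needed to determine a list of $r$ *topologies*, which Sullivant showed to be logarithmic in $r$ [Sul12]. For mixtures of product distributions, moments of order linear in $r$ are known to be sufficient and necessary [CM19].

Several ideas come from elsewhere. Removing the terms of a short sum one at a time, to show that it cannot equal a long monomial, is the method of Shpilka and Volkovich for read-once formulas [SV15]. Our dimension count in Section 6 adapts the height bound for weighted tree automata [Sei90], and the last argument of that section is taken from [AGKS15]. The use of three taxa per perturbation in Section 5 resembles a construction of Humphries reproduced in [Sul12].

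## 2. Notation and Terminology

An *$n$-taxon tree* $T$ is an unrooted tree with $n\ge3$ labeled leaves whose internal vertices have valence 3. Two taxa adjacent to the same vertex are *neighbors*. For a set $L$ of taxa, $T_L$ is the induced tree and $L^c$ is the complementary set. Fix integers $\lambda\ge\kappa\ge2$, and put $d=\lambda-\kappa$.

**Definition.** *Nonsingular $(\lambda,\kappa)$-parameters* on $T$, rooted at an internal vertex, consist of

- a root distribution on $\lambda$ states with no zero entry,
- an invertible $\lambda\times\lambda$ Markov matrix on each internal edge, and
- a $\lambda\times\kappa$ Markov matrix of rank $\kappa$ on each pendant edge.

Markov matrices here have nonnegative entries and row sums 1. The parameters are *positive* if they are nonsingular and all entries are positive. The joint distribution at the leaves is a nonsingular, or positive, *$(\lambda,\kappa)$-array*. When $\lambda=\kappa$ we call it a *GM array*.

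Continuous-time models with irreducible rate matrices, positive edge lengths, and a positive root distribution have positive parameters.

An invertible Markov matrix has no zero column, so every state at every internal vertex has positive probability. Bayes' rule therefore lets us move the root to any internal vertex, preserving nonsingularity and positivity.

For an array $X$, let $X_L$ be its marginal on $L$. If $E$ is a nonsingular or positive array on $T$ and $|L|\ge3$, multiplying matrices along paths shows that $E_L$ is an array of the same kind on $T_L$.

**Definition.** An *$r$-class mixture* is a convex combination of $r$ GM arrays on the same taxa. It is nonsingular, or positive, if all its classes are. It is a mixture *on $T$* if every class uses the tree $T$.

**Definition.** We say *$k$-tets determine* a family of arrays if, for every $n\ge k$, any two $n$-taxon members that agree on all $k$-tets are equal. They determine it *on a fixed tree* if this holds whenever the two members are built on the same tree.

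For a real array $Z$ and a function $f$ of patterns, write $\langle Z,f\rangle=\sum_xZ(x)f(x)$. We say $f$ *omits* a taxon if it does not depend on the base there.

## 3. Checkerboards and Screening Sets

The following notion generalizes the array $C$ of the introduction.

**Definition.** An array $Z$ is a *checkerboard* if summing over any one of its indices gives zero. Equivalently, $\langle Z,f\rangle=0$ whenever $f$ omits a taxon.

**Lemma 1.** *Suppose $Z\ne0$ and all its $k$-tet marginals vanish. Then $Z_L$ is a nonzero checkerboard for some $L$ with $|L|>k$.*

*Proof.* Take $L$ minimal with $Z_L\neq0$. ∎

Our task is thus to bound the number of taxa in a checkerboard that is a combination of a few model arrays.

For disjoint sets of taxa $A$ and $B$, let $\mathrm{Flat}_{A|B}(X)$ be $X_{A\cup B}$ written as a matrix, with rows indexed by patterns on $A$ and columns by patterns on $B$. Let $W_K(X)$ be the column space of $\mathrm{Flat}_{K|K^c}(X)$. Its elements are arrays on $K$.

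**Definition.** A nonempty set $K$ *screens* $X$ if $W_K(X)$ contains no nonzero checkerboard.

In particular, $K$ screens $X$ if summation over some one taxon of $K$ is injective on $W_K(X)$.

**Lemma 2.** *Suppose $Z=\sum_{j=1}^Rc_jX_j$ is a checkerboard. If there are disjoint sets $K_1,\dots,K_R$ such that $K_j$ screens $X_j$, then $Z=0$.*

*Proof.* Choose a linear map $P_j$ on arrays on $K_j$ that vanishes on $W_{K_j}(X_j)$ and fixes every checkerboard. This is possible because the two subspaces meet only in zero. Let $P_j$ act on the $K_j$ indices of $n$-taxon arrays. Then $P_jX_j=0$. Also $P_jZ=Z$, since every column of $\mathrm{Flat}_{K_j|K_j^c}(Z)$ is a checkerboard.

The maps act on disjoint sets of indices, so they commute. Hence
$$Z=P_1\cdots P_RZ=\sum_jc_jP_1\cdots P_RX_j=0.\qquad∎$$

We need two sources of screening sets. Let $\ell_T(A|B)$ be the least number of edges whose removal separates $A$ from $B$. By Menger's theorem it is also the greatest number of edge-disjoint paths from $A$ to $B$. We use the following result of Snyman, Fox and Bryant, who credit an equivalent statement to [CF11].

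**Theorem 3.** ([SFB21], Theorem 1) *If $E$ is a positive GM array on $T$, and $A,B$ are disjoint nonempty sets of taxa, then $\mathrm{Flat}_{A|B}(E)$ has rank $\kappa^{\ell_T(A|B)}$.*

**Lemma 4.** *Let $E$ be a positive GM array on $T$, and let $K$ be a nonempty proper subset of the taxa. If $\ell_T(K|K^c)<|K|$, then $K$ screens $E$.*

*Proof.* A largest family of edge-disjoint paths from $K$ to $K^c$ leaves some $a\in K$ unused. Thus $\ell_T(K\smallsetminus a\,|\,K^c)=\ell_T(K|K^c)$, and the corresponding flattenings have equal rank by Theorem 3. Summing each column of $\mathrm{Flat}_{K|K^c}(E)$ over $a$ gives $\mathrm{Flat}_{K\smallsetminus a|K^c}(E)$. This summation is therefore injective on $W_K(E)$. ∎

The second source does not require positivity.

**Lemma 5.** *A nonsingular GM array $E$ on $T$ is screened by any pair of neighbors. It is also screened by any three taxa attached to three consecutive internal vertices of a path.*

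*Proof.* Let $a,b$ be neighbors joined at $v$, and let $A_i,B_i$ be the rows of their pendant matrices. Given the state at $v$, the base at $a$, the base at $b$, and the pattern on the other taxa are independent. So $W_{\{a,b\}}(E)$ lies in the span of the arrays $A_i\otimes B_i$. Summation over $a$ sends these to the linearly independent vectors $B_i$, and is therefore injective on their span.

Now let $b,a,c$ be attached to consecutive vertices $u,v,u'$. Condition on states $i,l$ at $u,u'$, for a pair $(i,l)$ of positive probability. The three bases and the pattern on the other taxa are again independent. Hence $W_{\{a,b,c\}}(E)$ lies in the span of the arrays $B_i\otimes Q_{il}\otimes C_l$. Here $B_i,C_l$ are rows of the pendant matrices of $b,c$, and $Q_{il}$ is the conditional distribution at $a$. Summation over $a$ sends these arrays to the linearly independent $B_i\otimes C_l$. ∎

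## 4. Mixtures and Distribution Recovery

To apply Lemma 2 on a fixed tree, we divide its taxa into many sets of the kind in Lemma 4.

**Proposition 6.** *Let $R\ge2$, and let $T$ have $n\ge3R-2$ taxa. Then the taxa can be partitioned into nonempty sets $K_1,\dots,K_R$ with $\ell_T(K_j|K_j^c)<|K_j|$ for every $j$.*

*Proof.* Subdivide an edge and use the new vertex $\rho$ as root. Give each leaf weight 1, and work upward. At a vertex $v$ whose two children have weights, let $t(v)$ be their sum. For $v\ne\rho$, proceed as follows.

- If $t(v)=2$ and fewer than $R-1$ edges have been cut, cut the edge above $v$ and give $v$ weight $-1$.
- Otherwise give $v$ weight $t(v)$.

By induction, $t(v)$ is the number of taxa still connected to $v$ from below, minus the number of cut edges hanging from that connected piece. Each cut replaces a 2 by $-1$, so if there are $c$ cuts in all, then
$$t(\rho)=n-3c.$$

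Suppose $c\le R-2$. Then no weight ever exceeds 1, so $t(\rho)\le2$. This gives $n\le3R-4$, a contradiction. Thus $c=R-1$, and the cuts leave $R$ components.

Consider a component with $b$ cut edges hanging from it. If it does not contain $\rho$, it has $b+2$ taxa and is separated from the rest by $b+1$ edges. If it contains $\rho$, it has $b+n-3(R-1)\ge b+1$ taxa and is separated by $b$ edges. ∎

**Theorem 7.** *Let $R\ge2$, and let $E_1,\dots,E_R$ be positive GM arrays on one tree with at least $3(R-1)$ taxa. If a real linear combination of them vanishes on all $3(R-1)$-tets, then it is zero.*

*Proof.* Otherwise, by Lemma 1, we may pass to an induced tree with at least $3R-2$ taxa on which the combination is a nonzero checkerboard. Proposition 6 and Lemma 4 supply disjoint sets screening the $R$ arrays. This contradicts Lemma 2. ∎

*Remark.* Some of the $E_j$ may instead be diagonal arrays, describing invariable sites. Any set of at least two taxa screens a diagonal array, and each set in Proposition 6 has at least two taxa.

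For differing trees we choose the screening sets one at a time.

**Theorem 8.** *Let $R\ge2$, and let $E_1,\dots,E_R$ be nonsingular GM arrays on arbitrary trees $T_1,\dots,T_R$ relating the same $n\ge15R-26$ taxa. If a real linear combination of them vanishes on all $(15R-26)$-tets, then it is zero.*

*Proof.* By Lemma 1 it suffices to show that the combination is zero when it is a checkerboard and $n\ge15R-25$. We find disjoint screening sets of size at most three.

Let $K_1$ be a pair of neighbors in $T_1$. Suppose $K_1,\dots,K_{j-1}$ have been chosen, with union $S$. Then $s=|S|$ satisfies $2\le s\le3R-4$. The subtree of $T_j$ spanned by $S$ consists of $2s-3$ paths, one for each edge of the induced tree. All other taxa lie in side branches attached at interior vertices of these paths.

If a side branch has two or more taxa, it contains a pair of neighbors, which we take as $K_j$. Otherwise every side branch is a single taxon. Since $n\ge5s-5$, we have $n-s>2(2s-3)$. Some path therefore carries three consecutive such taxa, which we take as $K_j$.

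Lemmas 5 and 2 complete the proof. ∎

The difference of two $r$-class mixtures is a combination of $2r$ arrays, so we obtain

**Corollary 9.** *For every $\kappa\ge2$, positive $r$-class mixtures on a fixed tree are determined by $(6r-3)$-tets. Nonsingular $r$-class mixtures on arbitrary trees are determined by $(30r-26)$-tets.*

Theorem 8 also bears on the problem of model fit studied in [AR04]. Marginals of bounded size cannot confirm that an arbitrary array belongs to the general Markov model. They can do so if the array is known to be a nonsingular mixture with few classes.

**Corollary 10.** *Let $X$ be a nonsingular $r$-class mixture on arbitrary trees, with $n\ge k=15r-11$ taxa. If every $k$-tet marginal of $X$ is a positive GM array, then $X$ is a GM array.*

*Proof.* Every quartet marginal of $X$ is a positive GM array. Positive parameters satisfy the technical conditions of [AR04]. Theorem 5 of that paper therefore gives a nonsingular GM array $E$, on an $n$-taxon tree, that agrees with $X$ on all quartets.

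For each $k$-tet $K$, Theorem 8 with $R=2$ shows that $X_K=E_K$. Theorem 8 with $R=r+1$ then gives $X=E$. ∎

## 5. Mixtures Agreeing on k-tets

We now show that $6r-3$ cannot be lowered for DNA. For $\nu\ge2$ states and $0<\theta<1$, let
$$J=\theta I+\frac{1-\theta}{\nu}\mathbf 1\mathbf 1^T.$$
This is a symmetric, positive, invertible Markov matrix, and $\varphi J=\theta\varphi$ whenever the entries of $\varphi$ sum to zero. Write $e_i$ for the standard basis vectors, and let
$$G=\frac1\nu\sum_i(e_iJ)^{\otimes3}$$
be the 3-taxon array with uniform root distribution and $J$ on each edge.

Chang observed that pairs do not determine a 3-taxon distribution [Cha96]. We need the following linear form of that observation.

**Lemma 11.** *Let $\varphi=e_i-e_j$ with $i\ne j$. For all $t$ near 0, the array $G+t\varphi^{\otimes3}$ is a positive GM array with uniform one-taxon marginals. Its parameters can be chosen to tend to those of $G$ as $t\to0$.*

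*Proof.* Take $\varphi=e_1-e_2$. For $\alpha>0$ put
$$\xi_1=\frac\alpha2,\qquad \xi_2=-\frac1{2\alpha},\qquad p_1=\frac{2}{\nu(1+\alpha^2)},\qquad p_2=\alpha^2p_1 .$$
Let $f_s=\frac12(e_1+e_2)+\xi_s\varphi$ for $s=1,2$. For $s\ge3$, let $f_s=e_s$ and $p_s=1/\nu$.

For $q=0,1,2,3$, the sums $p_1\xi_1^q+p_2\xi_2^q$ are respectively
$$\frac2\nu,\qquad 0,\qquad\frac1{2\nu},\qquad\frac{\alpha-\alpha^{-1}}{4\nu}.$$
Only the last depends on $\alpha$, and $f_s=e_s$ when $\alpha=1$. Hence
$$\sum_sp_s(f_sJ)^{\otimes3}=G+\frac{\theta^3(\alpha-\alpha^{-1})}{4\nu}\,\varphi^{\otimes3}.$$
The matrix with rows $f_sJ$ has row sums 1 and tends to $J$ as $\alpha\to1$. It is therefore positive and invertible for $\alpha$ near 1. The marginals are those of $G$, because $\varphi$ sums to zero. ∎

**Theorem 12.** *Let $r\ge1$ and $\kappa\ge4$. On a suitable tree with $6r-3$ taxa there are two distinct positive $r$-class mixtures that agree on every proper subset of the taxa. For every $\kappa\ge2$ there is such a pair on $4r-1$ taxa. In both cases all Markov matrices may be taken arbitrarily near the identity.*

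*Proof.* Take $\nu=\kappa$ and $m=2r-1$. First assume $\kappa\ge4$. Let $\varphi_i=e_1-e_2$ for odd $i$, and $\varphi_i=e_3-e_4$ for even $i$. Consecutive $\varphi_i$ have disjoint supports.

Start with a path $u_1,v_1,u_2,v_2,\dots,u_m,v_m$, with a uniform state at $u_1$ and $J$ on every edge. Attach a taxon $c_i$ to $v_i$ by an edge carrying $J$. Attach a pair of neighbors $a_i,b_i$ to $u_i$ through a new vertex, choosing parameters so that the states at $(u_i,a_i,b_i)$ have distribution $G+t\varphi_i^{\otimes3}$. Lemma 11 allows this, since the state at $u_i$ is uniform. After suppressing $u_1$ and $v_m$, we have a positive GM array $E(t)$ on a tree with $3m$ taxa, for all small $t$.

Given state $h$ at $u_i$, the pair $(a_i,b_i)$ has distribution
$$\kappa\,G(h,\cdot,\cdot)+\kappa\,t\,\varphi_i(h)\,\varphi_i\otimes\varphi_i.$$
Thus $E(t)$ is a polynomial in $t$ of degree at most $m$. Its coefficient of $t^m$ is
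$$Z=\kappa^m\Big(\bigotimes_i\varphi_i\otimes\varphi_i\Big)\otimes F,\tag{1}$$
where $F$ is the array on $c_1,\dots,c_m$ given by
$$F(x_1,\dots,x_m)=\mathbb E\Big[\prod_i\varphi_i(\text{state at }u_i)\,\mathbf 1\{\text{base at }c_i=x_i\}\Big].$$

Let $\Phi_i=\mathrm{diag}(\varphi_i)$, and let $D_x$ be the diagonal matrix formed from column $x$ of $J$. Treating the $\varphi_i$ as row vectors, we have
$$F(x_1,\dots,x_m)=\kappa^{-1}\varphi_1\,JD_{x_1}J\,\Phi_2\,JD_{x_2}J\cdots\Phi_m\,JD_{x_m}\mathbf 1 .$$
The vector $w=\varphi_iJD_x=\theta\varphi_iD_x$ has entry sum $\theta^2\varphi_i(x)$. Its support lies in that of $\varphi_i$, so $w\Phi_{i+1}=0$. Therefore
$$wJ\Phi_{i+1}=\frac{1-\theta}{\kappa}\,\theta^2\varphi_i(x)\,\varphi_{i+1}.$$
Applying this repeatedly in (1) gives
$$Z=\theta^{2m}(1-\theta)^{m-1}\bigotimes_{i=1}^m\varphi_i^{\otimes3},$$
which is a nonzero checkerboard.

For small $\delta>0$, set
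$$X=2^{1-m}\sum_{j\text{ odd}}\binom mjE(j\delta),\qquad Y=2^{1-m}\sum_{j\text{ even}}\binom mjE(j\delta),$$
with $0\le j\le m$. Each is a positive mixture of $r$ classes. Their difference is a multiple of an $m$th finite difference, namely
$$X-Y=2^{1-m}m!\,\delta^mZ.$$
This proves the first assertion.

For general $\kappa$, take every $\varphi_i=e_1-e_2$ and discard the taxa $c_1,\dots,c_{m-1}$. This leaves $2m+1=4r-1$ taxa. Formula (1) still holds, with $F$ now a vector indexed by the base at $c_m$. Interchanging states 1 and 2 preserves the law of the path and of $c_m$, and reverses the sign of the product, since $m$ is odd. So $F=\gamma(e_1-e_2)$ for some $\gamma$. As $\theta\to1$ we have $\gamma\to1/\kappa$. For $\theta$ near 1, then, $Z$ is again a nonzero checkerboard, and we define $X,Y$ as before.

Taking $\theta$ near 1 and then $\delta$ small puts every matrix near the identity. ∎

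*Remark.* Already for two classes, quartets fail to determine the distribution for every $\kappa\ge2$. Since the examples are near-diagonal, restricting to slowly mutating sequences does not help.

## 6. Classes That Change Along the Tree

We turn to the $(\lambda,\kappa)$-state model. Removing an edge of $T$ leaves two sides. If the endpoint $v$ on one side is internal, we call the set $C$ of taxa on that side a *clade* with *apex* $v$. Its *height* $h(C)$ is the greatest number of edges from $v$ to a taxon of $C$.

Fix one or two sets of nonsingular parameters on $T$. For a function $f$ of patterns on $C$, form the vector of conditional expectations of $f$ given the state at $v$, for each set of parameters. Let $\Psi_C(f)$ be the concatenation of these vectors, in $\mathbb R^\lambda$ or $\mathbb R^{2\lambda}$. Let $U_C$ be the image of $\Psi_C$. Let $N_C\subseteq U_C$ be the span of the $\Psi_C(f)$ for which $f$ omits some taxon of $C$.

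**Lemma 13.** *If $N_C\ne U_C$, then $\dim N_C\ge\kappa+h(C)-1$.*

*Proof.* We use induction on $h=h(C)$. If $h=1$, then $C$ is a pair of neighbors. Functions of one of them give a $\kappa$-dimensional subspace of $N_C$, since pendant matrices have rank $\kappa$.

If $h>1$, one branch below $v$ is a clade $C'$ of height $h-1$. Let $M$ be the invertible block-diagonal matrix of transitions from $v$ to the apex of $C'$. Let $f$ be a function on $C'$ and $g$ a function on $C\smallsetminus C'$. Then $\Psi_C(f\otimes g)$ is the entrywise product of $M\Psi_{C'}(f)$ with a vector depending only on $g$.

Consequently $N_{C'}=U_{C'}$ would imply $N_C=U_C$. So $N_{C'}\neq U_{C'}$, and induction gives $\dim U_{C'}\ge\kappa+h-1$. Taking $g=1$ shows that $N_C\supseteq MU_{C'}$. ∎

**Theorem 14.** *On a fixed tree, $k$-tets determine the nonsingular $(\lambda,\kappa)$-arrays if, and only if, $k\ge3\cdot2^{\lambda-\kappa}$. For smaller $k$, determination fails even for positive parameters whose matrices on internal edges are arbitrarily near the identity.*

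*Proof.* **Sufficiency.** Suppose $Z=E-E'$ is a nonzero checkerboard, where $E,E'$ are nonsingular arrays on a tree with $n\ge4$ taxa. By Lemma 1 it is enough to show that $n\le3\cdot2^d$.

Choose an internal edge on a longest path of $T$, and let $C,D$ be the clades on its two sides. Using both sets of parameters,
$$\langle Z,f\otimes g\rangle=\Psi_C(f)^TB\,\Psi_D(g).$$
Here $B$ is block-diagonal. Its blocks are the joint distribution of the two apexes under $E$, and the negative of that under $E'$. Thus $B$ is an invertible $2\lambda\times2\lambda$ matrix.

Because $Z$ is a checkerboard, this pairing vanishes on $N_C\times U_D$ and on $U_C\times N_D$. Because $Z\ne0$, it does not vanish on $U_C\times U_D$. Hence $N_C\ne U_C$ and $N_D\ne U_D$, and Lemma 13 gives
$$2\lambda\ \ge\ \dim U_C+\dim N_D\ \ge\ \big(\kappa+h(C)\big)+\big(\kappa+h(D)-1\big).$$
The longest path therefore has $h(C)+h(D)+1\le2d+2$ edges. Every leaf lies within $d+1$ edges of a middle vertex of this path, so $n\le3\cdot2^d$.

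**Necessity.** We build a branch with $2^d$ taxa through which two particular states can be distinguished only by using all of its taxa.

Take $J$ with $\nu=\lambda$, and regard vectors as columns. For subspaces $V,V'\subseteq\mathbb R^\lambda$, let $V\cdot V'$ be the span of their entrywise products. Define
$$A_q=\mathrm{span}(\mathbf 1,e_1,\dots,e_{q-1}),$$
the vectors that are constant on the states $q,\dots,\lambda$. For $q$ descending from $\lambda-1$ to $\kappa-1$, define
$$u_{\lambda-1}=e_{\lambda-1},\qquad u_q=e_q+\eta_qu_{q+1},\qquad V_q=A_q+\mathbb Ru_q.$$
The numbers $\eta_q\in(0,1)$ will be chosen in this descending order. The vector $u_q$ has entries in $[0,1]$, is supported on $q,\dots,\lambda-1$, and has $q$th entry 1. Hence
$$\dim V_q=q+1,\qquad A_q\cdot V_q=V_q,\qquad V_{\lambda-1}=\mathbb R^\lambda.$$

For $q\le\lambda-2$, we have $V_q\cdot V_q=V_q+\mathbb Ru_q'$, where squares are entrywise and
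$$u_q'=(u_q-u_q^2)/\eta_q=u_{q+1}-\eta_qu_{q+1}^2.$$
As $\eta_q\to0$, the list $\mathbf 1,e_1,\dots,e_{q-1},u_q,u_q'$ tends to the linearly independent list $\mathbf 1,e_1,\dots,e_{q-1},e_q,u_{q+1}$. So for small $\eta_q$ there is an invertible matrix $B_q$, tending to $I$, that sends the first list to the second.

Choose $\eta_q$ small enough that $M_q=JB_q$ has positive entries. Then $M_q$ is an invertible Markov matrix, as near $J$ as we wish. Since $J$ preserves every subspace containing $\mathbf 1$,
$$M_qV_q=A_{q+1},\qquad M_q(V_q\cdot V_q)=V_{q+1}.\tag{2}$$

Let $P_0$ be the $\lambda\times\kappa$ Markov matrix whose first $\kappa-1$ columns are $e_1,\dots,e_{\kappa-2},u_{\kappa-1}$. Then $P=JP_0$ is positive, has rank $\kappa$, and has column space $V_{\kappa-1}$.

Define branches recursively. The branch $\mathcal B_{\kappa-1}$ is a pendant edge carrying $P$. The branch $\mathcal B_{q+1}$ is an edge carrying $M_q$, followed by two copies of $\mathcal B_q$. For a function $f$ on the taxa of $\mathcal B_q$, let $\Theta_q(f)\in\mathbb R^\lambda$ be its conditional expectation given the state at the top of the branch.

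We claim that $\Theta_q$ has image $V_q$, and sends functions that omit a taxon into $A_q$. This is clear for $q=\kappa-1$. For the inductive step, $\Theta_{q+1}(f\otimes g)$ is $M_q$ applied to the entrywise product of $\Theta_q(f)$ and $\Theta_q(g)$. The claim then follows from (2) and $A_q\cdot V_q=V_q$.

The branch $\mathcal B_{\lambda-1}$ has $2^d$ taxa. The map $\Theta=\Theta_{\lambda-1}$ is onto $\mathbb R^\lambda$, and $\varphi=e_{\lambda-1}-e_\lambda$ is orthogonal to $A_{\lambda-1}$. Attach a copy of this branch to each leaf of the $\lambda$-state tree of Lemma 11, with distribution $G+t\varphi^{\otimes3}$, and suppress the three vertices of valence 2. This gives a positive $(\lambda,\kappa)$-array $E(t)$ on $3\cdot2^d$ taxa, with
$$\langle E(t)-E(0),\,f_1\otimes f_2\otimes f_3\rangle=t\prod_{i=1}^3\varphi^T\Theta(f_i).$$
This vanishes if any $f_i$ omits a taxon, but is not identically zero for $t\neq0$. So $E(t)-E(0)$ is a nonzero checkerboard. Taking $\theta$ near 1, and then the $\eta_q$ and $t$ small, puts the internal matrices near the identity. ∎

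*Remark.* The covarion model of [TS98] has $\lambda=2\kappa$. On a fixed tree its distribution is therefore determined by 12 taxa at a time for binary sequences, and by 48 for DNA.

An $r$-class mixture on a tree is itself a $(\lambda,\kappa)$-array with $\lambda=r\kappa$. The gap between Corollary 9 and Theorem 14 shows that the linear bound depends on the classes being fixed along the tree.

When the two trees may differ, the answer remains exponential in $d$, apart from a polynomial factor in $\lambda$.

**Proposition 15.** *Nonsingular $(\lambda,\kappa)$-arrays on arbitrary trees are determined by $k$-tets for $k=\lambda^24^{d+1}$.*

*Proof.* We first find two kinds of screening sets for such an array $E$.

A clade $C$ of height $d+1$ screens $E$. Indeed, any $Y\in W_C(E)$ satisfies $\langle Y,f\rangle=c^T\Psi_C(f)$ for some $c\in\mathbb R^\lambda$. If $Y$ is a nonzero checkerboard, then $c$ annihilates $N_C$ but not $U_C$. Lemma 13 then gives $\dim N_C\ge\lambda$, which is impossible.

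Next let $v_1,\dots,v_m$ be $m=\lambda^2$ consecutive interior vertices of a path, and let $K$ consist of the taxa in their side branches. Let $M_j$ be the transition matrix from $v_j$ to $v_{j+1}$ for $j<m$, and set $M_m=I$. For a function $f_j$ on the $j$th side branch, let $D_j$ be the diagonal matrix of its conditional expectations given the state at $v_j$. Conditioning on the states at $v_1$ and $v_m$ shows that, for $Y\in W_K(E)$, the value $\langle Y,f_1\otimes\cdots\otimes f_m\rangle$ is a fixed linear function of
$$D_1M_1\cdots D_mM_m.$$

Let $\Pi_j$ be this product with $D_{j+1},\dots,D_m$ replaced by $I$. The matrices $\Pi_0,\dots,\Pi_m$ are linearly dependent and $\Pi_0\neq0$. So some $\Pi_j$ with $j\ge1$ is a combination of earlier ones. Multiply this relation on the right by
$$(M_{j+1}\cdots M_m)^{-1}D_{j+1}M_{j+1}\cdots D_mM_m.$$
This expresses $\Pi_m$ as a combination of products in which $f_j=1$. If $Y$ is a checkerboard, the linear function vanishes on all of these, so $Y=0$. Thus $K$ screens $E$.

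Now suppose $E-E'$ is a checkerboard on $n>\lambda^24^{d+1}$ taxa, with trees $T$ and $T'$. Any clade with more than $2^d$ taxa contains one of height exactly $d+1$. So $T$ has such a clade $K_1$, of size $s\le2^{d+1}$.

In $T'$, the set $K_1$ spans $2s-3$ paths. If one of their side branches has more than $2^d$ taxa, it contains a clade screening $E'$. Otherwise, since
$$n>s+(2s-3)(\lambda^2-1)2^d,$$
one path has at least $\lambda^2$ side branches, and these again give a set screening $E'$. In either case the set is disjoint from $K_1$. Lemmas 2 and 1 finish the proof. ∎

## 7. Geometric Viewpoint

Let $\mu_k$ be the linear map sending an $n$-taxon array to the list of its $k$-tet marginals. For fixed $k$, its kernel has dimension asymptotic to $\kappa^n$ ([AR04], Corollary 12). Nevertheless, Theorem 7 says that for $k\ge3(R-1)$ this kernel meets the span of any $R$ positive GM arrays on $T$ only in zero. Thus $\mu_k$ creates no new linear relation among any $R$ points of the model.

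In particular, let $\Phi$ be the parameterization of positive $r$-class mixtures on $T$. Then $\Phi$ and $\mu_{6r-3}\circ\Phi$ have exactly the same fibers. Whatever is identifiable from the joint distribution at a given parameter point is identifiable from its $(6r-3)$-tets, even where the parameters themselves are not.

These statements do not extend to the closure of the model. For $\kappa=4$, let the successive internal vertices of a caterpillar tree each record a fresh random bit together with the parity of all bits so far. Let the leaves report the bits. The last leaf may report either the parity or another fresh bit. The two resulting distributions differ by a nonzero checkerboard, however large $n$ is. This is the parity construction of Mossel and Roch [MR06], and its matrices are singular.

Several values remain undetermined. For positive mixtures on a fixed tree with $\kappa=2$ or $3$, we have shown only that the least $k$ lies between $4r-1$ and $6r-3$. We also do not know whether the exact values $6r-3$ and $3\cdot2^{\lambda-\kappa}$ persist when the trees are allowed to differ.
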